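# Adaptivity of Greedy Classification – a Short Proof of the Oracle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized boosting searches a dilated convex hull of base classifiers, and the dilation must be chosen from the data. Mannor, Meir and Zhang (2003) showed that, for the squared loss, a penalized choice satisfies an oracle inequality, and hence converges as fast as if the right dilation were known. We give a short, self-contained proof of this theorem, with the same assumptions, estimator, rate and confidence level. The proof reduces all dilations to one bounded class, on which two union bounds suffice. The only probabilistic inequalities quoted are those of Markov, Jensen and Hoeffding. The argument also shows that the iterated logarithm in the penalty is unnecessary, and that the penalty may carry any positive leading constant.

## 1. Introduction

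Boosting and related greedy methods build a classifier by adding simple functions one at a time. A bound $\beta$ on the total weight of these functions controls overfitting, but the best value of $\beta$ depends on the unknown distribution. An *oracle inequality* states that a data-driven choice performs, up to a multiplicative factor, as well as the best choice.

Mannor, Meir and Zhang (2003), henceforth MMZ, proved such an inequality for the squared loss. It is their Theorem 15, and their adaptive, nearly minimax classification rates follow from it. We take it as their main theorem. Their consistency theorem for general convex losses is independent of it and is not revisited here.

The original proof has several layers. A comparison of empirical and true norms is obtained by peeling, that is, by cutting the class into shells of nearly constant norm. The noise is controlled by a quoted ratio inequality, whose own proof needs both peeling and chaining. A further peeling over $\beta$, combined with a multiple testing lemma, makes the bounds uniform. Finally, Bernstein's inequality handles the oracle function.

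The proof given here keeps one chaining argument and one symmetrization, both written out in full, and removes the other layers. It rests on three observations.

1. After division by $\beta$, all error functions lie in one bounded class. No union bound over $\beta$ is needed.
2. If each link of a chain is bounded in proportion to its own length, the resulting bound is already localized. No peeling is needed.
3. One exponential moment, computed on a single cover, compares the empirical and true norms in both directions. The oracle function needs no separate treatment.

Section 2 gives the setting and reviews earlier work. Section 3 proves the two uniform bounds and the oracle inequality, and then derives the classification rates. Section 4 discusses what the proof shows about the penalty.

## 2. Background and Preliminary Results

Let $(X_1,Y_1),\dots,(X_m,Y_m)$ be independent copies of a pair $(X,Y)\in\mathcal X\times\{-1,1\}$. Define

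$$A(f)=\mathbf E(f(X)-Y)^2,\qquad \hat A(f)=\frac1m\sum_{i=1}^m(f(X_i)-Y_i)^2,\qquad f_{\rm opt}(x)=\mathbf E(Y\mid X=x),$$

and let $W_i=Y_i-f_{\rm opt}(X_i)$ be the noise. We write $\|g\|^2=\mathbf Eg(X)^2$. On $\mathbb R^m$ we use the inner product $\langle u,v\rangle_m=\frac1m\sum_iu_iv_i$ and its norm $\|\cdot\|_m$, identifying a function with its values on the sample. Expanding the squares gives, with $d=f-f_{\rm opt}$,

$$A(f)-A(f_{\rm opt})=\|d\|^2,\qquad \hat A(f)-\hat A(f_{\rm opt})=\|d\|_m^2-2\langle W,d\rangle_m. \tag{1}$$

As usual, suprema over function classes are assumed to be measurable.

### 2.1 Entropy and the Adaptive Procedure

The uniform entropy $H(\varepsilon,\mathcal F,m)$ of a class $\mathcal F$ is the logarithm of its largest $\varepsilon$-covering number in $L_2(Q)$, over probability measures $Q$ on $m$ points. Our only hypothesis is Assumption 1 of MMZ.

**Assumption 1** *There are $M\ge1$, $K>0$ and $0<\xi<1$ such that $\sup_x|f(x)-f_{\rm opt}(x)|\le M$ for every $f\in\mathcal F$, and $H(\varepsilon,\mathcal F,m)\le K(\varepsilon/M)^{-2\xi}$ for every $\varepsilon>0$.*

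Throughout, $c$ denotes a positive constant that depends only on $K$ and $\xi$ and may change from line to line. Put $p=1/(1+\xi)$ and define the penalty

$$\gamma_q(\beta)=\beta^2M^2\left(\frac{\log\log(3\beta)+q}{m}\right)^p,\qquad\beta\ge1 .$$

Given $q_0>0$, the procedure of MMZ returns any $\hat\beta\ge1$ and $\hat f\in\hat\beta\mathcal F$ such that

$$\hat A(\hat f)+\gamma_{q_0}(\hat\beta)\le\hat A(f)+2\gamma_{q_0}(\beta)\qquad\text{for all }\beta\ge1,\ f\in\beta\mathcal F. \tag{2}$$

In boosting, $\mathcal F$ is a convex hull and the minimization is carried out greedily. The proof uses neither fact.

### 2.2 Elementary Tools

Hoeffding's inequality (Hoeffding, 1963, Theorem 2) implies the following. If $W_1,\dots,W_m$ are independent and centered, and each ranges over an interval of length 2, then for every $u\in\mathbb R^m$ and $t>0$,

$$\mathbf P\{|\langle W,u\rangle_m|>t\|u\|_m\}\le2e^{-mt^2/2}. \tag{3}$$

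This applies to the noise conditionally on $X_1,\dots,X_m$.

All dilations are handled through the single class

$$\mathcal G=\left\{\frac{f-tf_{\rm opt}}{2M}:\ f\in\mathcal F,\ 0\le t\le1\right\}.$$

Taking $t=1/\beta$ shows that

$$f-f_{\rm opt}\in2\beta M\,\mathcal G\qquad\text{for all }\beta\ge1,\ f\in\beta\mathcal F. \tag{4}$$

Since $|f_{\rm opt}|\le1\le M$, functions in $\mathcal G$ take values in $[-1,1]$. An $M\varepsilon$-cover of $\mathcal F$ and a grid of spacing $\varepsilon$ for $t$ together give an $\varepsilon$-cover of $\mathcal G$. Hence, with $K_1=K+1+1/(2\xi)$,

$$H(\varepsilon,\mathcal G,m)\le K\varepsilon^{-2\xi}+\log(1+1/\varepsilon)\le K_1\varepsilon^{-2\xi},\qquad0<\varepsilon\le1. \tag{5}$$

Finally, for a confidence parameter $q>0$, define $\delta,\rho>0$ by

$$\delta^2=m^{-p},\qquad\rho^2=\delta^2+q/m .$$

Then $\delta^{-2\xi}=m\delta^2\ge1$ and $m\rho^2\ge1+q$.

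### 2.3 Related Results

Splitting the excess loss as in (1) is classical. The closest predecessor of our argument is the fixed-design analysis of penalized least squares by van de Geer (2000, Chapter 10), from which we take the idea of normalizing by the size of the function. That analysis rests on her Lemma 8.4, the ratio inequality that MMZ quote. Our Lemma 1 plays the same role, and its proof is ordinary chaining (Dudley, 1967) without peeling. Homogeneity is also central to the treatment of regularization by Lecué and Mendelson (2016).

Norm comparisons like our Lemma 2 appear in Pollard (1984, Lemma II.33), Györfi et al. (2002, Theorem 11.2) and MMZ (Lemma 6). Our proof lets a negative quadratic term absorb the fluctuations of random signs. This is the mechanism behind the offset Rademacher complexity of Liang et al. (2015), and Klusowski and Barron (2016) use a related second-sample argument. Chains that start at the critical scale appear in Liang et al. (2015) and Balázs et al. (2016).

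Other routes to fast rates use more machinery. Local Rademacher complexities (Bartlett et al., 2005; Koltchinskii, 2006) rely on Talagrand's concentration inequality, as do the oracle inequalities for boosting of Blanchard et al. (2003). Liang et al. (2015) use contraction for their bounds in expectation and a lower isometry condition for their bounds in probability. Kanade et al. (2022) obtain exponential tails for offset complexities through an additional concentration theorem.

A bound for each fixed class does not by itself yield the oracle inequality for (2). Such a bound has an error term $c\beta^2M^2\rho^2$, which may exceed the penalty, whose leading constant is one. The issue also arises in the last display of MMZ's proof of Theorem 15. That display enlarges the coefficient of $\hat A(\hat f)-\hat A(f_{\rm opt})$, although this quantity can be negative. Inequality (10) below supplies the lower bound needed at that point.

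We claim no novelty for the individual devices. Our contribution is to arrange them into a short and complete proof of the full theorem.

## 3. Rates and Adaptivity – an Elementary Proof

We first prove two bounds for $\mathcal G$, and then rescale them using (4). Assumption 1 is in force throughout.

### 3.1 Uniform Bounds for the Normalized Class

The first bound controls the noise term in (1).

**Lemma 1** *For every $q>0$, with probability at least $1-\frac12e^{-q}$, all $g\in\mathcal G$ satisfy*

$$|\langle W,g\rangle_m|\le c\rho\,(\|g\|_m+\delta).$$

**Proof** Condition on $X_1,\dots,X_m$. For each $k\ge0$ fix a minimal $2^{-k}\delta$-cover of $\mathcal G$ in $\|\cdot\|_m$, and let $g_k$ be a point of this cover nearest to $g$. Then $g=\sum_{k\ge0}u_k$ in $\mathbb R^m$, where $u_0=g_0$ and $u_k=g_k-g_{k-1}$. These links satisfy

$$\|u_0\|_m\le\|g\|_m+\delta,\qquad\|u_k\|_m\le3\cdot2^{-k}\delta\quad(k\ge1).$$

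By (5), $u_k$ takes at most $\exp(2K_14^{k\xi}m\rho^2)$ values as $g$ varies.

Choose $b=b(\xi)\ge1$ so large that $\sum_{k\ge0}\exp(-b4^{k\xi})\le1/4$, and put $a=\sqrt{4K_1+2b}$. Apply (3) with $t=a2^{k\xi}\rho$ to every value of every $u_k$. Since $m\rho^2\ge1+q$, the total failure probability is at most

$$2\sum_{k\ge0}\exp(-b4^{k\xi}m\rho^2)\le2e^{-q}\sum_{k\ge0}\exp(-b4^{k\xi})\le\tfrac12e^{-q}.$$

When no failure occurs, every $g\in\mathcal G$ satisfies

$$|\langle W,g\rangle_m|\le a\rho\sum_{k\ge0}2^{k\xi}\|u_k\|_m\le a\rho\Big(\|g\|_m+\delta+3\delta\sum_{k\ge1}2^{-k(1-\xi)}\Big).$$

The last series converges because $\xi<1$. ∎

The second bound compares the two norms. It needs a cover at one scale only.

**Lemma 2** *For every $q>0$, with probability at least $1-\frac12e^{-q}$, all $g\in\mathcal G$ satisfy*

$$\|g\|^2\le4\|g\|_m^2+c\rho^2\qquad\text{and}\qquad\|g\|_m^2\le4\|g\|^2+c\rho^2 .$$

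**Proof** We must bound

$$T_1=m\sup_{g\in\mathcal G}\big(\tfrac14\|g\|^2-\|g\|_m^2\big),\qquad T_2=m\sup_{g\in\mathcal G}\big(\tfrac14\|g\|_m^2-\|g\|^2\big).$$

Take copies $X_i^+,X_i^-$ of $X$ and uniform signs $\sigma_i$, for $1\le i\le m$, all independent. Set

$$T=\sup_{g\in\mathcal G}\sum_{i=1}^m\Big[\tfrac14g(X_i^{\sigma_i})^2-g(X_i^{-\sigma_i})^2\Big].$$

The sequences $(X_i^{\sigma_i})$ and $(X_i^{-\sigma_i})$ are two independent samples from the law of $X$. Jensen's inequality, applied to the expectation over the first sample or over the second, gives $\mathbf Ee^{T_j}\le\mathbf Ee^T$ for $j=1,2$.

Now fix the points $X_i^\pm$. Take minimal $\delta$-covers of $\mathcal G$ on $(X_i^+)$ and on $(X_i^-)$, truncate their entries to $[-1,1]$, and form all pairs. By (5), this gives at most $\exp(2K_1m\delta^2)$ arrays $h=(h_i^\pm)$, which do not depend on $\sigma$. Each $g\in\mathcal G$ has an array with $\sum_{i,\pm}(g(X_i^\pm)-h_i^\pm)^2\le2m\delta^2$.

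Completing the square shows that $\frac14x^2\le\frac13y^2+(x-y)^2$ and $-x^2\le-\frac23y^2+2(x-y)^2$. Therefore

$$T\le4m\delta^2+\max_h\sum_{i=1}^mZ_i(h),\qquad Z_i(h)=\frac{(h_i^{\sigma_i})^2-2(h_i^{-\sigma_i})^2}{3}.$$

For fixed $h$ the $Z_i(h)$ are independent. With $s=(h_i^+)^2$ and $t=(h_i^-)^2$,

$$\mathbf E_\sigma e^{Z_i(h)}=e^{-(s+t)/6}\cosh\frac{s-t}2\le\exp\Big(-\frac{s+t}6+\frac{(s-t)^2}8\Big)\le1,$$

because $\cosh x\le e^{x^2/2}$, and $(s-t)^2\le s+t$ for $s,t\in[0,1]$. Summing over the arrays gives $\mathbf Ee^T\le\exp((2K_1+4)m\delta^2)$.

By Markov's inequality, each $T_j$ exceeds $(2K_1+4)m\delta^2+q+\log4$ with probability at most $\frac14e^{-q}$. This threshold is at most $(2K_1+6)m\rho^2$. ∎

### 3.2 Adaptivity

We can now prove the main theorem. The original statement also requires $q$ to exceed a constant depending on $K$ and $\xi$, a restriction that is not needed here.

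**Theorem 3** (MMZ, Theorem 15) *Let Assumption 1 hold, let $q_0>0$, and let $\hat f$ satisfy (2). For every $q$ with $q_0\le q\le m$, with probability at least $1-e^{-q}$,*

$$A(\hat f)-A(f_{\rm opt})\le c\left(\frac q{q_0}\right)^{1/(1+\xi)}\inf_{\beta\ge1}\Big[\inf_{f\in\beta\mathcal F}A(f)-A(f_{\rm opt})+\gamma_q(\beta)\Big], \tag{6}$$

*where $c$ depends only on $K$ and $\xi$.*

**Proof** With probability at least $1-e^{-q}$ the conclusions of both lemmas hold, and we work on this event. By (4), for all $\beta\ge1$ and $f\in\beta\mathcal F$, the error $d=f-f_{\rm opt}$ satisfies

$$|\langle W,d\rangle_m|\le c\rho\,(\|d\|_m+\beta M\delta), \tag{7}$$

$$\|d\|^2\le4\|d\|_m^2+c\beta^2M^2\rho^2,\qquad\|d\|_m^2\le4\|d\|^2+c\beta^2M^2\rho^2. \tag{8}$$

Put $\kappa=(q/q_0)^p\ge1$. Since $\log\log3>1/11$ and $q/m\le(q/m)^p$, the penalty satisfies

$$\beta^2M^2\delta^2\le11\gamma_{q_0}(\beta),\qquad\beta^2M^2\rho^2\le12\gamma_q(\beta),\qquad\gamma_{q_0}\le\gamma_q\le\kappa\gamma_{q_0}. \tag{9}$$

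Let $J(f,\beta)=\|d\|_m^2+\gamma_{q_0}(\beta)$. By (7) and (9), $2|\langle W,d\rangle_m|\le c\rho\sqrt J\le\frac12J+c\rho^2$. Hence (1) gives

$$\tfrac12J(f,\beta)-c\rho^2\ \le\ \hat A(f)-\hat A(f_{\rm opt})+\gamma_{q_0}(\beta)\ \le\ \tfrac32J(f,\beta)+c\rho^2. \tag{10}$$

Subtract $\hat A(f_{\rm opt})$ from both sides of (2). Apply the lower bound in (10) on the left, and the upper bound on the right. As $\gamma_{q_0}(\beta)\le J(f,\beta)$, we obtain

$$J(\hat f,\hat\beta)\le5J(f,\beta)+c\rho^2 .$$

By (8) and (9),

$$\|\hat f-f_{\rm opt}\|^2\le c\kappa J(\hat f,\hat\beta),\qquad J(f,\beta)+\rho^2\le4\|f-f_{\rm opt}\|^2+c\gamma_q(\beta).$$

Combining the last three inequalities gives

$$\|\hat f-f_{\rm opt}\|^2\le c\kappa\big[\|f-f_{\rm opt}\|^2+\gamma_q(\beta)\big].$$

This holds for all $\beta\ge1$ and $f\in\beta\mathcal F$ on the same event. Taking the infimum and using (1) proves (6). ∎

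The data-dependent bounds of MMZ (Theorems 9 and 12) were not needed above, but they follow from the same two inequalities. The $\log\log(3\beta)$ term of their Theorem 12 disappears.

**Corollary 4** *For every $q\ge1$, with probability at least $1-e^{-q}$, all $\beta\ge1$ and $f\in\beta\mathcal F$ satisfy*

$$A(f)-A(f_{\rm opt})\le\frac4\xi\big[\hat A(f)-\hat A(f_{\rm opt})\big]+c\beta^2M^2(q/m)^p .$$

**Proof** Suppose first that $q\le m$, so that $\rho^2\le2(q/m)^p$. By (7), $2|\langle W,d\rangle_m|\le(1-\xi)\|d\|_m^2+c\beta^2M^2\rho^2$. Then (1) gives

$$\xi\|d\|_m^2\le\hat A(f)-\hat A(f_{\rm opt})+c\beta^2M^2\rho^2,$$

and the first inequality in (8) proves the claim. If $q>m$, the claim follows from $\|d\|^2\le4\beta^2M^2$ and $\hat A(f)-\hat A(f_{\rm opt})\ge-4$. ∎

### 3.3 Bounds on the Classification Error

Let $L(f)$ be the error probability of the sign of $f$, with ties broken by a fair coin. Let $L^*=L(f_{\rm opt})$ be the Bayes error, and let $\eta(x)=\mathbf P(Y=1\mid X=x)$. We recover Corollary 16 of MMZ, with the dependence on the margin made explicit.

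**Corollary 5** *Let $R$ be the right-hand side of (6). On the event of Theorem 3, $L(\hat f)-L^*\le\sqrt R$. If $|\eta(x)-1/2|\ge\tau>0$ for all $x$, then also $L(\hat f)-L^*\le R/(2\tau)$.*

**Proof** Conditioning on $X$ gives, for any $f$,

$$L(f)-L^*\le\mathbf E\big[|f_{\rm opt}(X)|\,I\{f(X)f_{\rm opt}(X)\le0\}\big].$$

Where the indicator equals one, $|f_{\rm opt}|\le|f-f_{\rm opt}|$. The expectation is therefore at most $\|f-f_{\rm opt}\|$. Under the margin condition, $|f_{\rm opt}|=|2\eta-1|\ge2\tau$. Then $|f_{\rm opt}|\le f_{\rm opt}^2/(2\tau)$, and the expectation is at most $\|f-f_{\rm opt}\|^2/(2\tau)$. ∎

For boosting, let $\mathcal F$ be the convex hull of a symmetric class $\mathcal H$ of $[-1,1]$-valued functions. Suppose that the $L_2(Q)$ covering numbers of $\mathcal H$ are at most $C\varepsilon^{-V}$ for all $Q$ on $m$ points and all $0<\varepsilon<1$. Theorem 2.6.9 of van der Vaart and Wellner (1996) then gives $H(\varepsilon,\mathcal F,m)\le K\varepsilon^{-2V/(V+2)}$, with $K$ depending only on $C$ and $V$. As in MMZ, this result serves only to verify Assumption 1, here with $M=2$ and $\xi=V/(V+2)$.

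If $f_{\rm opt}\in B\mathcal F$ for some unknown $B\ge1$, take $\beta=B$ and $f=f_{\rm opt}$ in (6). For fixed $q\ge q_0$, Corollary 5 gives the adaptive rate of MMZ:

$$L(\hat f)-L^*=O\big(m^{-(V+2)/(4V+4)}\big)\qquad\text{with probability at least }1-e^{-q}.$$

## 4. Discussion

The proof turns on the form of (7). The noise does not grow with $\beta$, so $\beta$ enters that bound only linearly, and any quadratic penalty absorbs it. The errors of order $\beta^2$ in (8) enter only after the estimator has been compared with its competitor. At that stage the size of their constant does no harm.

As a result, the exact form of the penalty is unimportant. Suppose that (2) is used with any penalty $\gamma(\beta)\ge\lambda\beta^2M^2m^{-p}$, where $\lambda>0$. For $0<q\le m^{\xi/(1+\xi)}$ we have $\rho^2\le2\delta^2$, and hence $\beta^2M^2\rho^2\le2\gamma(\beta)/\lambda$. With these bounds in place of (9), the proof of Theorem 3 gives, with probability at least $1-e^{-q}$,

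$$A(\hat f)-A(f_{\rm opt})\le c(K,\xi,\lambda)\inf_{\beta\ge1}\Big[\inf_{f\in\beta\mathcal F}A(f)-A(f_{\rm opt})+\gamma(\beta)\Big].$$

In this range of $q$, the factor $(q/q_0)^{1/(1+\xi)}$ can therefore be dropped from (6). A purely quadratic penalty, chosen without reference to $K$ or $q$, is already adaptive.

The squared loss enters through the exact identity (1). We do not know whether an equally short argument works for the logistic or exponential loss, whose curvature degenerates as $\beta$ grows.
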